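# Sharp Convergence Conditions for an Iteratively Regularized Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

George and Elmahdy proposed a projected iteration with a frozen derivative for nonlinear monotone ill-posed equations. Under a range invariance condition with constant $k_0$, it converges when $\kappa k_0(\kappa\rho+\delta/\alpha)$ is small. Here $\rho$ is the initial error, $\delta$ the noise level, $\alpha$ the regularization parameter, and $\kappa=1+\gamma_h/\alpha$, where $\gamma_h$ is the discretization error of the frozen derivative. We show that for monotone operators this condition is sharp up to a constant factor. If the numerical ranges of the derivatives lie in a sector of half-angle $\theta<\pi/2$, it suffices that $\kappa^sk_0(\sqrt\kappa\rho+\delta/\alpha)$ be small, with an exponent $s\le 1/2$. When the frozen derivative is self-adjoint, the best exponent is a step function of the angle: it equals $1/(2^{N+1}-2)$ for $\theta_{N+1}<\theta<\theta_N$, where the angles $\theta_N\downarrow0$ solve explicit trigonometric equations. Without self-adjointness we find the best exponent for large angles and the asymptotics of its logarithm for small angles. It vanishes only for $\theta=0$.

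**Mathematics Subject Classification:** 65J20, 65J15, 47J06, 47A12

**Keywords:** Monotone operator, Regularized projection method, Radius of convergence, Numerical range, Lower bound

## 1 Introduction

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone. Suppose that the ill-posed equation $F(x)=y$ has a solution $\hat x$, and that we are given data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Lavrentiev regularization (see [9, 14]) replaces the equation by $F(x)+\alpha(x-x_0)=y^\delta$, where $\alpha>0$ and $x_0$ is an initial guess.

In [6], George and Elmahdy used the orthogonal projection $P_h$ onto a finite dimensional subspace $X_h$ and the iteration $z_0=P_hx_0$, $z_{n+1}=\Psi(z_n)$, where

$$\Psi(x)=x-(P_hF'(z_0)+\alpha I)^{-1}P_h\big(F(x)-y^\delta+\alpha(x-x_0)\big).\tag{1}$$

Their condition on the nonlinearity, which we center at $z_0$, is the following.

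**Assumption 1.1** *$F$ is Fréchet differentiable on a ball $B_r(z_0)$, $0<r\le\infty$. For all $x,u$ in this ball and $v\in X$ there is $\Phi(x,u,v)\in X$ with*
$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad\|\Phi(x,u,v)\|\le k_0\|x-u\|\|v\|.$$

Put
$$\gamma_h=\|F'(z_0)(I-P_h)\|,\qquad\kappa=1+\gamma_h/\alpha,\qquad\rho=\|z_0-\hat x\|.$$
Theorem 3.2 of [6] gives a convergent majorizing sequence for $(z_n)$ under condition (21) of that paper, which requires

$$\kappa\,k_0(\kappa\rho+\delta/\alpha)\le 1/4.\tag{2}$$

This is restrictive when $\alpha$ is small and the subspace is fixed, and the adaptive algorithm of [6] imposes it at the smallest parameter of the grid. Related projected schemes are analyzed in [2, 7, 12]. These papers give sufficient conditions for convergence. We know of no earlier result that determines the necessary dependence on $\kappa$.

That dependence is governed by the numerical range of $F'$. Let $\Sigma_\theta=\{te^{i\varphi}:t\ge0,\ |\varphi|\le\theta\}$. A bounded bilinear form $b$ is *$\theta$-sectorial* if its sesquilinear extension satisfies $b(u,u)\in\Sigma_\theta$ on the complexification of $X$. An operator $B$ is $\theta$-sectorial if the form $\langle Bu,v\rangle$ is. For $\theta<\pi/2$ this is Amann's angle-boundedness [1].

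**Assumption 1.2** *For given angles $0\le\theta_0\le\theta<\pi/2$, the operator $F'(z_0)$ is $\theta_0$-sectorial and $F'(x)$ is $\theta$-sectorial for all $x\in B_r(z_0)$.*

Thus $\theta_0=0$ means that the frozen derivative is self-adjoint, and $\theta=0$ means that $F$ is the gradient of a convex function. We study the condition

$$\kappa^sk_0\eta\le c,\qquad\text{where }\ \eta:=\sqrt\kappa\,\rho+\delta/\alpha.\tag{3}$$

Let $s(\theta_0,\theta)$ be the infimum of those $s\ge0$ for which, with some $c>0$, condition (3) implies convergence of $(z_n)$ for every problem satisfying Assumptions 1.1 and 1.2 with $r=\infty$. For $N\ge1$ and $|\tau|<\pi/2$ put

$$s_N=\frac1{2^{N+1}-2},\qquad\Lambda_N(\tau)=\prod_{j=1}^{\lfloor N/2\rfloor}\frac{\sin^2\frac{(2j-1)\pi+2\tau}{2N}}{\sin^2\frac{(2j-1)\pi}{2N}}.\tag{4}$$

Let $\theta_2=\pi/2$, and for $N\ge3$ let $\theta_N$ solve $\Lambda_N(\theta_N)=2$. Then $\theta_3=45^\circ$, $\theta_4\approx34.06^\circ$ and $\theta_5\approx30.38^\circ$. Our main result is that

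$$s(0,\theta)=s_N\qquad\text{for }\ \theta_{N+1}<\theta<\theta_N,\quad N\ge2.$$

The table lists, up to constants depending on the angles, the largest errors for which convergence is guaranteed under Assumption 1.1.

| Class | $k_0\rho$, when $\delta=0$ | $k_0\delta/\alpha$, when $\rho=0$ |
|---|---|---|
| all monotone $F$ | $\kappa^{-2}$ | $\kappa^{-1}$ |
| $\sin\theta+2\sin\theta_0>1$ | $\kappa^{-1}$ | $\kappa^{-1/2}$ |
| $\theta_0=0,\ \theta_3<\theta<\theta_2$ | $\kappa^{-2/3}$ | $\kappa^{-1/6}$ |
| $\theta_0=0,\ \theta_4<\theta<\theta_3$ | $\kappa^{-4/7}$ | $\kappa^{-1/14}$ |
| $\theta_0=0,\ \theta_5<\theta<\theta_4$ | $\kappa^{-8/15}$ | $\kappa^{-1/30}$ |
| $\theta=0$ | $\kappa^{-1/2}$ | $1$ |

**REMARK 1.3** Some of our tools have classical sources. Lemma 2.1 is a sector version of inequalities of Fejér [5] and Szegő [13], and belongs to the theory of maximal ranges of polynomials [3]. Links between such inequalities and nilpotent or triangular operators appear in [8, 10]. Positivity results close to Step 1 of Lemma 2.4 are in [4]. The use of triangular truncation across widely separated spectral scales is familiar from McIntosh's counterexample to Kato's square root problem [11].

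Section 2 solves an extremal problem for sectorial forms. Section 3 reduces the convergence of (1) to that problem. Examples of divergence are constructed in Section 4, and the two sides are combined in Section 5. Section 6 contains concluding remarks.

## 2 Preparatory Results

### 2.1 Polynomials with values in a sector

Fix $N\ge1$ and $|\tau|<\pi/2$, and let $t_j=t_j(\tau)=((2j-1)\pi+2\tau)/N$. For $m=\lfloor N/2\rfloor$, and also for $m=\lceil N/2\rceil$ if $\tau\ne0$, put
$$R(z)=R_{\tau,m}(z)=(1+z)^{N-2m}\prod_{j=1}^m(z^2-2z\cos t_j+1).$$
The numbers $\cos t_1,\dots,\cos t_m$ decrease strictly, and the zeros $\omega$ of $R$ are simple. Let $w_\omega=-1/(\omega R'(\omega))$. Then

$$\sum_\omega w_\omega\omega^k=\delta_{k0}\quad(0\le k<N),\qquad\arg w_\omega=\mp\tau\quad\text{for }\omega=e^{\pm it_j}.\tag{5}$$

The first relation is the residue theorem for $z^{k-1}/R(z)$. For the second, write $R(e^{it})=e^{iNt/2}p(t)$, where
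$$p(t)=(2\cos\tfrac t2)^{N-2m}\prod_j(2\cos t-2\cos t_j).$$
The sign of $p'(t_j)$ is $(-1)^j$, and $e^{iNt_j/2}=-i(-1)^je^{i\tau}$. Hence $\omega R'(\omega)=-|p'(t_j)|e^{i\tau}$ at $\omega=e^{it_j}$.

Let $\Omega=R_{\tau,\lfloor N/2\rfloor}$. This is a palindromic polynomial of degree $N$, equal to $1+z^N$ when $\tau=0$. In particular $\Omega(1)=2\Lambda_N(\tau)$. Define
$$\mathcal K(z)=\frac{\Lambda_N(\tau)(1+z)}{z(1-z)\Omega(z)},\qquad c_\omega=\Lambda_N(\tau)\,w_\omega\frac{1+\omega}{1-\omega},\qquad\mathcal L(g)=\sum_{\omega=e^{\pm it_j}}c_\omega g(\omega).$$
Note that $c_\omega=-\operatorname{Res}_\omega\mathcal K$. If $g$ is rational, has no finite poles outside $\{0,-1\}$, and is $O(z^{N-1})$ at infinity, then

$$\mathcal L(g)=\sum_{z\in\{0,1,-1\}}\operatorname{Res}_z(g\mathcal K).\tag{6}$$

In particular,
$$\mathcal L(g)=\Lambda_N(\tau)g(0)-g(1)\quad\text{for polynomials of degree less than }N.\tag{7}$$
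By (5), $\arg c_\omega=\pm(\pi/2-\tau)$ for $\omega=e^{\pm it_j}$. So for $\zeta\in\Sigma_\theta$,

$$\operatorname{Re}(c_\omega\zeta)\ge0\ \text{ if }\tau=\theta,\qquad\operatorname{Re}(c_\omega\zeta)\le0\ \text{ if }\tau=-\theta.\tag{8}$$

Relations (7) and (8) give the first lemma.

**LEMMA 2.1** *If a real polynomial $g$ of degree less than $N$ maps the unit circle into $\Sigma_\theta$, $0\le\theta<\pi/2$, then*
$$\Lambda_N(-\theta)g(0)\le g(1)\le\Lambda_N(\theta)g(0).$$

**LEMMA 2.2** *Let $|\tau|<\pi/2$ and $\mathbf 1=(1,\dots,1)^T$. There is a real, lower triangular, $|\tau|$-sectorial $N\times N$ matrix $G_\tau$ with unit diagonal such that $\langle G_\tau\mathbf 1,\mathbf 1\rangle=N\Lambda_N(\tau)$. Moreover, $\Lambda_N(\tau)<\Lambda_{N+1}(\tau)$ for $\tau>0$.*

**Proof.** Take $G_0=I$. For $\tau\ne0$ let $\zeta$ run through the zeros of $R_{-\tau,\lceil N/2\rceil}$, with their weights $w_\zeta$, and put
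$$(G_\tau)_{jl}=\sum_\zeta w_\zeta\zeta^{l-j},\qquad 0\le j,l<N.$$
By (5), this real matrix is lower triangular with unit diagonal, and
$$\langle G_\tau u,u\rangle=\sum_\zeta w_\zeta\Big|\sum_lu_l\zeta^l\Big|^2\in\Sigma_{|\tau|}.$$

The polynomial $g(z)=N^{-1}\sum_{j\ge l}(G_\tau)_{jl}z^{j-l}$ has $g(0)=1$, and on the unit circle
$$g(z)=\frac1N\sum_\zeta w_\zeta\Big|\sum_{l=0}^{N-1}(\zeta/z)^l\Big|^2.$$
Let $z=e^{it_j(\tau)}$ with $j\le\lfloor N/2\rfloor$, and let $\zeta=e^{-it_k(-\tau)}$. Then $\zeta/z=e^{-2\pi i(j+k-1)/N}$ with $1\le j+k-1<N$, so the corresponding term vanishes. The remaining weights have argument $\tau$. Thus each $c_\omega g(\omega)$ is purely imaginary, and (7) gives $g(1)=\Lambda_N(\tau)$.

For $\tau>0$, Lemma 2.1 gives $g(1)\le\Lambda_{N+1}(\tau)$. Suppose that equality holds. The nonnegative trigonometric polynomial $-\operatorname{Im}(e^{-i\tau}g(e^{it}))$ then vanishes at the points $t_j$ belonging to $N$ and at those belonging to $N+1$. These are $N$ distinct double zeros. This is impossible, since the degree is less than $N$ and the mean is $\sin\tau>0$. ∎

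For $N\ge2$ the function $\Lambda_N$ increases strictly. We have $\Lambda_N(0)=1$, $\Lambda_2(\tau)=1+\sin\tau$ and $\Lambda_3(\pi/4)=2$. Hence the angles $\theta_N$ are well defined and decrease strictly.

### 2.2 Triangular perturbations of a sectorial form

Let $0\le\theta_0\le\theta<\pi/2$, and let $a$ be a coercive $\theta_0$-sectorial form on $X$. Its symmetric part is an inner product $(\cdot,\cdot)$. We write $|\cdot|$ for the associated vector and operator norms. Sectoriality means that $a(u,v)=((I+Z_a)u,v)$, where $Z_a$ is skew and $|Z_a|\le\tan\theta_0$. Hence

$$|a(u,v)|\le|u||v|/\cos\theta_0.\tag{9}$$

The Galerkin projection $\Pi_a$ onto $X_h$ is defined by $a(u-\Pi_au,v)=0$ for all $v\in X_h$. It satisfies $|\Pi_a|\le1/\cos\theta_0$.

A *chain of length $N$* is a sequence of closed subspaces $\{0\}=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_{N-1}=X$. A bounded operator $L$ *lowers* the chain if $LV_k\subseteq V_{k-1}$ for all $k\ge0$. It is *$\theta$-admissible* if, in addition, the form $b(u,v)=a((I+L)u,v)$ is $\theta$-sectorial.

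Let $H_k=\{v\in V_k:a(w,v)=0\text{ for all }w\in V_{k-1}\}$. By the Lax–Milgram lemma, every $u$ has a unique decomposition $u=\sum_k u_k$ with $u_k\in H_k$. By construction,

$$a(u_j,v_i)=b(u_j,v_i)=0\quad(j<i),\qquad a(u_k,v_k)=b(u_k,v_k).\tag{10}$$

Put
$$M_N=\frac{\Lambda_N(\theta)}{\Lambda_N(-\theta_0)},\qquad M_N'=\frac{\Lambda_N(\theta_0)}{\Lambda_N(-\theta)}.$$

**LEMMA 2.3** *If $L$ is $\theta$-admissible for a chain of length $N$, then*
$$|u|^2/M_N'\le b(u,u)\le M_N|u|^2,\qquad|I+L|\le M_N/\cos\theta.$$

**Proof.** For $|z|=1$ let $u(z)=\sum_k z^ku_k$. By (10), $a(u(z),u(z))$ and $b(u(z),u(z))$ are real polynomials in $z$ of degree less than $N$, with the same constant term. Applying Lemma 2.1 to both gives the first assertion. The second follows from $|(I+L)u|^2=b(u,(I+L)u)$ and the analogue of (9) for $b$. ∎

A nonlinear iteration meets a different operator $L$ at each step. We therefore need one norm in which all the operators $\Pi_aL$ contract. The next lemma supplies it up to the critical angle.

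**LEMMA 2.4** *Let $\theta_0=0$ and fix a chain of length $N\ge3$. There is a quadratic form $Q$ with $0\le Q(u)\le|u|^2$ such that every $\theta_N$-admissible $L$ satisfies*
$$(Lu,v)\le Q(u)+|v|^2-Q(v),\qquad u,v\in X.$$

**Proof.** We use Section 2.1 with $\tau=\theta_N$. Thus $\Lambda_N(\tau)=2$ and $\Omega(1)=4$.

*Step 1: the coefficients $\Omega_l$ of $\Omega$ are nonnegative.* Near $0$ we have $\log\Omega(z)=\sum_{k\ge1}\sigma_kz^k/k$, where $-\sigma_k$ is the sum of the $k$-th powers of the zeros of $\Omega$. For $1\le k<N$ put $\varphi=2k\tau/N$ and $\psi=k\pi/N$, so that $0<\varphi<\psi<\pi$. Summing the cosines $\cos kt_j$ gives
$$\sigma_k\sin\psi=\begin{cases}(1-(-1)^k)\sin\varphi,&N\text{ even},\\ \sin\varphi+(-1)^k(\sin(\psi-\varphi)-\sin\psi),&N\text{ odd}.\end{cases}$$
Both expressions are nonnegative, the second because $\sin\varphi$, $\sin(\psi-\varphi)$ and $\sin\psi$ are the sides of a triangle. Exponentiation gives $\Omega_l\ge0$ for $l<N$, and $\Omega_N=1$.

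*Step 2: choice of weights.* Let
$$E(z)=\frac{\Omega(z)}{2(1-z^2)}=\sum_{l\ge0}E_lz^l,\qquad E_l=\tfrac12(\Omega_l+\Omega_{l-2}+\cdots),\qquad E_{-1}=0.$$
Put $\nu=\Omega(-1)/4$, which is zero for odd $N$. For $0\le k<N$, let $\nu_k=0$ if $k<N/2$ and $\nu_k=\nu$ otherwise, and put
$$p_k=E_k-(-1)^k\nu_k,\qquad p_k'=E_{k-1}+(-1)^k\nu_k.$$
We claim that one of $p_k,p_k'$ lies in $[0,\frac12]$ and the other in $[\frac12,1]$.

For $l<N/2$, Step 1 and the symmetry $\Omega_l=\Omega_{N-l}$ give $\Omega_0+\dots+\Omega_l\le2$. Since $\Omega_0=1$, we get $E_l\in[\frac12,1]$ for even $l<N/2$ and $E_l\in[0,\frac12]$ for odd $l<N/2$. This proves the claim for $k<N/2$.

The symmetry also gives $E_l+E_{N-2-l}=1+(-1)^l\nu$. So for $k\ge N/2$ we have $p_k=1-E_{N-2-k}$ and $p_k'=1-E_{N-1-k}$, and the claim follows again.

*Step 3: an identity.* Put
$$U_k(z)=\sum_{l<k}E_lz^l+\nu_k\frac{(-z)^k}{1+z},\qquad W_k(z)=(z-1)U_k(z).$$
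For $0\le i\le j<N$ we have

$$\begin{aligned}\mathcal L(z^{j-i})&=2\delta_{ij}-1,&\mathcal L(z^{-i}W_j(z))&=2p_j\delta_{ij}-1,\\ \mathcal L(z^jW_i(1/z))&=2p_j'\delta_{ij},&\mathcal L(W_j(z)W_i(1/z))&=2p_jp_j'\delta_{ij}.\end{aligned}\tag{11}$$

The first formula is (7). For the other three we use (6). Since $\mathcal K=1/(z(1-z)^2E)$, the functions $g\mathcal K$ are, in order,
$$-\frac{U_j(z)}{z^{i+1}(1-z)E(z)},\qquad\frac{z^{j-2}U_i(1/z)}{(1-z)E(z)},\qquad-\frac{U_j(z)U_i(1/z)}{z^2E(z)}.$$
Near $0$,
$$U_j(z)/E(z)=1-2p_jz^j+O(z^{j+1}),\qquad U_i(1/z)=z^{1-i}(p_i'+O(z)),$$
and the coefficient of $z$ in $U_i(1/z)$ is $\nu_i$. The first two functions are regular at $\pm1$, and their residues at $0$ are the values in (11).

The last function is regular at $1$ and has residue $2p_jp_j'\delta_{ij}-\nu_i$ at $0$. It is regular at $-1$ if $\nu_i=0$. Otherwise $\nu_j=\nu_i=\nu$, so $U_j/E\to1$ at $-1$, and the residue there is $\nu_i$. This proves (11).

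*Step 4: conclusion.* Let $w=u-v$ and $\xi_\omega=\sum_k(\omega^kv_k+W_k(\omega)w_k)$. By (10) and (11),
$$\sum_\omega c_\omega b(\xi_\omega,\xi_\omega)=2\sum_k(v_k+p_kw_k,\ v_k+p_k'w_k)-b(u,v).$$
This real number is nonnegative by (8). With $\pi_k=p_k+p_k'-\frac12\in[0,1]$ we have
$$2(v_k+p_kw_k,v_k+p_k'w_k)-(u_k,v_k)=\pi_k|u_k|^2+(1-\pi_k)|v_k|^2+2(p_k-\tfrac12)(p_k'-\tfrac12)|w_k|^2.$$
The last term is nonpositive by Step 2. Since $\theta_0=0$, the spaces $H_k$ are orthogonal and $b(u,v)=(u,v)+(Lu,v)$. Thus $Q(u)=\sum_k\pi_k|u_k|^2$ has the required properties. ∎

**LEMMA 2.5** *Suppose that one of the following holds:*

- *(A) $N\le2$ and $M_N<2$;*
- *(B) $\theta_0=0$ and $M_N<2$;*
- *(C) $M_N(1+\beta^2)<2$, where $\beta=\tan\theta+M_N'\tan\theta_0$.*

*Then there is $\lambda\in[0,1)$, depending only on $N,\theta_0,\theta$, with the following property. For every form $a$ as above and every chain of length $N$ there is a norm $[\cdot]$ such that, for all $\theta$-admissible $L$,*
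$$\sqrt{1-\lambda}\,|u|\le[u]\le|u|,\qquad[\Pi_aLu]\le\sqrt\lambda\,[u].$$

**Proof.** It suffices to find a quadratic form $Q$, independent of $L$, with $0\le Q(u)\le|u|^2$ and

$$a(Lu,v)\le\lambda\big(Q(u)+|v|^2-Q(v)\big).\tag{12}$$

Indeed, put $[u]^2=\lambda Q(u)+(1-\lambda)|u|^2$. For $v=\Pi_aLu$ we have $|v|^2=a(Lu,v)$, so (12) gives $[v]^2\le\lambda Q(u)\le\lambda[u]^2$.

(A) If $N=1$, then $L=0$. If $N=2$, apply Lemma 2.1 to $b(v_0+zu_1,v_0+zu_1)$ and to the same expression for $a$. This gives
$$a(Lu,v)=(b-a)(u_1,v_0)\le(\sin\theta+\sin\theta_0)(|u_1|^2+|v_0|^2).$$
Lemma 2.1 also gives $(1-\sin\theta_0)(|v_0|^2+|v_1|^2)\le|v|^2$. So (12) holds with $Q(u)=(1-\sin\theta_0)|u_1|^2$ and $\lambda=M_2-1$.

(B) We may assume $N\ge3$, so that $\theta<\theta_N$. Put $\lambda=1-\Lambda_N(-\theta)\sin(\theta_N-\theta)$. For complex $u$, Lemma 2.3 gives $(1-\lambda)|u|^2\le\sin(\theta_N-\theta)|b(u,u)|$. Hence $b(u,u)-(1-\lambda)|u|^2\in\Sigma_{\theta_N}$. Thus $L/\lambda$ is $\theta_N$-admissible, and Lemma 2.4 gives (12).

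(C) Write $b(u,v)=((Y+Z_b)u,v)$ with $Y$ symmetric and $Z_b$ skew, and let $Z=Z_b-Z_a$. By Lemma 2.3, $1/M_N'\le Y\le M_N$ and $|Y^{-1/2}ZY^{-1/2}|\le\beta$. Since $Z$ is skew,
$$|(Y+Z)u|^2\le M_N|Y^{-1/2}(Y+Z)u|^2\le M_N(1+\beta^2)(Yu,u).$$
Therefore $|Y+Z-I|\le\lambda$, where $\lambda^2=1-(2-M_N(1+\beta^2))/M_N'$. As $a(Lu,v)=((Y+Z-I)u,v)$, we obtain (12) with $Q(u)=|u|^2/2$. ∎

**LEMMA 2.6** *Let $\theta<\theta'<\pi/2$, and let $a((I+K)\cdot,\cdot)$ be $\theta$-sectorial. Suppose that $|K-L_0|\le\varepsilon\le1$, where $L_0$ lowers a chain of length $N$. Then $|K|\le C$, and $|K-L|\le C\varepsilon$ for some $L$ that is $\theta'$-admissible for this chain. Here $C$ depends only on $N$ and the angles.*

**Proof.** Let $t=\varepsilon/(\cos\theta_0\sin(\theta'-\theta))$ and $L=L_0/(1+t)$. Then
$$(1+t)\,a((I+L)u,u)=a((I+K)u,u)+\big\{t\,a(u,u)-a((K-L_0)u,u)\big\}.$$
By (9), the expression in braces is within $t\sin(\theta'-\theta)|a(u,u)|$ of $t\,a(u,u)$, so it lies in $\Sigma_{\theta'}$. Thus $L$ is $\theta'$-admissible. Lemma 2.3 bounds $|L|$, and $|K-L|\le\varepsilon+t|L|$. ∎

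## 3 Convergence of the Projection Method

Assumptions 1.1 and 1.2 hold throughout this section. Dividing $F$ and the data by $\alpha$ changes none of $z_n,\kappa,k_0,\eta$, so we take $\alpha=1$ in the proofs. Put
$$A=F'(z_0)+I,\qquad K(x)=A^{-1}(F'(x)-F'(z_0)),\qquad\Pi=(P_hA|_{X_h})^{-1}P_hA.$$
Then $\Psi'(x)=-\Pi K(x)$ on $X_h$. Monotonicity gives $\|A^{-1}\|\le1$ and $\|A^{-1}F'(z_0)\|\le1$. Hence, by Assumption 1.1,

$$\|K(x)\|\le k_0\|x-z_0\|,\qquad\|K(x)-K(u)\|\le2k_0\|x-u\|\quad\text{if }k_0\|u-z_0\|\le1.\tag{13}$$

**LEMMA 3.1** *Let $N\ge1$, $\theta<\theta'<\pi/2$ and $\varepsilon>0$. There are $m\ge1$ and $c>0$, depending only on $N$, $\varepsilon$ and the angles, with the following property. Put*
$$\mu=m\kappa,\qquad\tilde A=(A^{-1}+\mu^{-1}I)^{-1},\qquad a(u,v)=2\langle\tilde Au,v\rangle.$$
*There is a chain of length $N$ such that, whenever*
$$\kappa^{s_N}k_0R\le c,\qquad(m+1)R<r,\qquad|x-z_0|\le R,$$
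*we have $|\Pi K(x)-\Pi_aL|\le\varepsilon$ for some $\theta'$-admissible $L$.*

**Proof.** We write $C_0$ for constants that depend only on $N$ and the angles, and not on $m$.

*Step 1: the form.* Sums and inverses preserve sectoriality, so $a$ is $\theta_0$-sectorial. We have
$$\tilde A=\mu(\mu+A)^{-1}A=\mu-\mu^2(\mu+A)^{-1},\qquad\|(\mu+A)^{-1}\|\le1/(\mu+1),\qquad\|\tilde A\|\le\mu.$$
It follows that

$$\|u\|\le|u|\le\sqrt{2\mu}\,\|u\|,\qquad|u|^2\le2\|Au\|\|u\|.\tag{14}$$

*Step 2: the projections.* Given $u$, let $f=A(u-\Pi u)$ and $w=\tilde A^{-1}f=u-\Pi u+f/\mu$. Since $f\perp X_h$, we have $\Pi_aw=0$ and $\|Af\|\le\kappa\|f\|$. The first fact gives
$$\Pi u=\Pi_a(u+f/\mu),\qquad w=(I-\Pi_a)(u+f/\mu).$$
The second, with (14), gives $|f|^2\le2\kappa\|f\|^2=\kappa\,a(w,f)$. Hence $|f/\mu|\le(C_0/m)(|u|+|f/\mu|)$. For large $m$ we conclude that

$$|\Pi-\Pi_a|\le C_0/m,\qquad|\Pi|\le C_0.\tag{15}$$

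*Step 3: a first bound.* Let
$$B=F'(x)+I,\qquad\tilde B=(B^{-1}+\mu^{-1}I)^{-1},\qquad\tilde K=\mu K(x)(\mu+B)^{-1}.$$
Then $\tilde B$ is $\theta$-sectorial and $\|\tilde K\|\le\|K(x)\|$. The resolvent identity gives
$$\tilde B=\tilde A(I+\tilde K),\qquad K(x)-\tilde K=K(x)\tilde B/\mu.$$
By (9) and (14), $2\|\tilde Av\|\le\sqrt{2\mu}\,|v|/\cos\theta_0$. Consequently

$$|K(x)-\tilde K|\le\|K(x)\|\,|I+\tilde K|/\cos\theta_0.\tag{16}$$

Put $N'=2^N-1$, $\ell=(2\mu)^{s_N}$ and $\epsilon_1=(m+1)k_0R$. Once $m$ is fixed, we can make $\epsilon_1\ell$ as small as we wish by decreasing $c$. We assume $N'^2\epsilon_1\ell\le1$.

Let $S$ be the positive self-adjoint operator with $|u|=\|Su\|$. Its spectrum lies in $[1,\ell^{N'}]$. Cut this interval at the powers of $\ell$ into $N'$ bands, and decompose $\tilde K$ into blocks by the spectral projections of $S$.

Let $\|x-z_0\|\le(m+1)R$, so that $\|\tilde K\|\le\epsilon_1$. A block that maps a band to the same or a lower band has $|\cdot|$-norm at most $\epsilon_1\ell$. The sum of the other blocks lowers the chain obtained by adding the bands from the top. Lemma 2.6 and (16) therefore give

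$$|K(x)|\le C_0,\quad|K(x)-\tilde K|\le C_0\epsilon_1\qquad\text{for }\|x-z_0\|\le(m+1)R.\tag{17}$$

*Step 4: reduction to $N$ bands.* Here we use the fact that $K$ is a derivative. Let $d_k=\ell^{2^k-1}$, so that $d_k=\ell d_{k-1}^2$. For $1\le k\le N$, let $J_k$ be the spectral projection of $S$ for $[d_{k-1},d_k)$, the last interval being closed. Put $J_{\le k}=J_1+\dots+J_k$.

Let $x=z_0+u$ with $|u|\le R$, and let $v=J_kv$ with $|v|=mR$. The parallelogram at $z_0$ spanned by $u$ and $v$ lies in the ball where (17) holds. Integration around it gives
$$\int_0^1[K(x+tv)-K(z_0+tv)]v\,dt=\int_0^1[K(z_0+v+tu)-K(z_0+tu)]u\,dt.$$
By (17), the right side has $|\cdot|$-norm at most $C_0R$. By (13), the left side differs from $K(x)v$ by a vector of $\|\cdot\|$-norm at most
$$2k_0\|v\|^2\le2k_0m^2R^2/d_{k-1}^2.$$
Applying $J_{\le k}$ and dividing by $mR$, we obtain
$$|J_{\le k}K(x)J_k|\le C_0/m+2\epsilon_1\ell.$$

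The operator $K(x)-\sum_kJ_{\le k}K(x)J_k$ lowers the chain $V_j=(J_{N-j}+\dots+J_N)X$. By (17), it is within $C_0(1/m+\epsilon_1\ell)$ of $\tilde K$. When this number is at most $1$, Lemma 2.6, (15) and (17) give a $\theta'$-admissible $L$ with
$$|\Pi K(x)-\Pi_aL|\le C_0(1/m+\epsilon_1\ell).$$
It remains to choose $m$ large and then $c$ small. ∎

**THEOREM 3.2** *Let Assumptions 1.1 and 1.2 hold. Let $s=s_N$, where $N$ satisfies one of (A), (B), (C), or let $\theta=0$ and $s=0$. There are $c,C>0$ and $q\in(0,1)$, depending only on $N$ and the angles, such that the following holds.*

*If $\kappa^sk_0\eta\le c$ and $r>C\eta$, then $(z_n)$ stays in $B_r(z_0)$ and converges to a solution $z^*\in X_h$ of*
$$P_h\big(F(z^*)-y^\delta+\alpha(z^*-x_0)\big)=0.$$
*Moreover, $\|z_n-z^*\|\le Cq^n\eta$ for all $n\ge0$.*

**Proof.** Let $s=s_N$. Conditions (A), (B) and (C) survive a small increase of $\theta$. Fix $\theta'>\theta$ for which the relevant condition still holds, and take $\lambda$ and $[\cdot]$ from Lemma 2.5 for this angle. Apply Lemma 3.1 with $\varepsilon$ so small that
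$$q:=\sqrt\lambda+\varepsilon/\sqrt{1-\lambda}<1.$$
For $R$ as in that lemma,

$$[\Psi'(x)u]\le q[u]\qquad\text{for }x,u\in X_h,\ |x-z_0|\le R.\tag{18}$$

Taking $c\le1\le C$, we have $\hat x\in B_r(z_0)$ and $k_0\rho\le1$. Integrating $F'$ from $\hat x$ to $z_0$ and using (13), we find that $w=A^{-1}(F(z_0)-y)$ satisfies $\|w\|\le2\rho$. Since $P_h(z_0-x_0)=0$,
$$z_1-z_0=\Pi\big(A^{-1}(y^\delta-y)-w\big).$$
By (14) and (15),
$$|z_1-z_0|\le C_0(\sqrt2\,\delta+2\sqrt{2\mu}\,\rho)\le C_1\eta.$$

Let $R=C_1\eta/((1-q)\sqrt{1-\lambda})$. For suitable $c$ and $C$, this $R$ satisfies the hypotheses of Lemma 3.1. By (18), $\Psi$ is a $q$-contraction of the set
$$\{x\in X_h:[x-z_0]\le C_1\eta/(1-q)\}$$
into itself. Hence $R(1-q^n)$ is a majorizing sequence for $(z_n)$, and the assertions follow.

If $\theta=0$, fix $m$ so that (15) holds. The operator $\tilde K$ is now self-adjoint for $(\cdot,\cdot)$. So $|\tilde K|$ equals its spectral radius, which is at most $\|K(x)\|$. By (13), (15) and (16), $|\Pi K(x)|\le1/2$ when $k_0\|x-z_0\|$ is small enough. The same argument applies with $[\cdot]=|\cdot|$ and $q=1/2$. ∎

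## 4 Examples

In all the examples $x_0=0$ and $r=\infty$. We describe them in finite dimension. To make them ill-posed, take the direct sum with a compact, injective, positive self-adjoint operator of norm at most $1$ on a separable infinite dimensional space, with zero data in that summand. This changes neither the iterates nor the stated estimates.

**EXAMPLE 4.1** (Monotone operators.) For $\gamma\ge1$ let
$$F(x)=(x_1|x_1|+\gamma x_2,\,-\gamma x_1),\qquad X_h=\operatorname{span}\{(1,0)\},\qquad\alpha=1,\qquad y^\delta=(1,0).$$
The operator $F$ is monotone. Since $F'(u)(0,1)^T=(\gamma,0)^T$, Assumption 1.1 holds with $k_0=2/\gamma$. Also $\kappa=1+\gamma$. The iterates are $z_n=(t_n,0)$ with $t_{n+1}=1-t_n|t_n|$, so $t_n=0,1,0,1,\dots$.

We may take either $\hat x=(0,1/\gamma)$ and $\delta=0$, or $\hat x=0$ and $\delta=1$. In both cases the left side of (2) tends to $2$ as $\gamma\to\infty$. Thus neither power of $\kappa$ in (2) can be lowered, and $1/4$ cannot be replaced by a number larger than $2$.

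**EXAMPLE 4.2** (Gradients.) For $d\ge1$ let
$$F(x)=(x_1+4x_1|x_1|,\,d^2x_2),\qquad v=(1,1/d),\qquad X_h=\operatorname{span}\{v\},\qquad\alpha=2/\|v\|^2.$$
Here $\theta=0$ and $k_0=8$, and $\kappa$ is of order $d^2$ as $d\to\infty$. If $\langle y^\delta,v\rangle=4$, then $z_n=t_nv$ with $t_{n+1}=1-t_n|t_n|$, as before.

This happens for $\hat x=(0,4/d)$ with exact data, and for $\hat x=0$ with $y^\delta=(4,0)$. In both cases $k_0\eta$ stays bounded as $d\to\infty$.

The next theorem gives the lower bounds for positive angles.

**THEOREM 4.3** *Let $0\le\theta_0\le\theta<\pi/2$, $N\ge1$ and $M_{N+1}>2$. There is a constant $C$ and a family of problems with $\kappa\to\infty$ such that:*

- *$F$ is smooth and satisfies Assumptions 1.1 and 1.2 on the whole space;*
- *$\kappa^{s_N}k_0\eta\le C$;*
- *$(z_n)$ does not converge.*

*The family can be chosen with $\delta=0$, and it can also be chosen with $\rho=0$.*

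**Proof.** Choose $0<\tau<\theta$ and $0\le\tau_0\le\min\{\theta_0,\tau\}$ such that $\Lambda_+=\Lambda_{N+1}(\tau)$ and $\Lambda_-=\Lambda_{N+1}(-\tau_0)$ satisfy
$$\alpha':=\Lambda_+-2\Lambda_->0.$$
We work in $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, and use the matrices $G_\tau$ and $G_{-\tau_0}$ of this size.

*Step 1: a triangular map.* In either matrix, replace the rows of index greater than $k$ by those of $I$, for $k=0,\dots,N$. Each resulting matrix is the direct sum of a principal submatrix and an identity matrix, so it is $\tau$-sectorial. Let $\mathcal G$ be the convex hull of all these matrices.

By Lemma 2.3, with $a$ the Euclidean inner product, the symmetric parts of the members of $\mathcal G$ are at least $\Lambda_{N+1}(-\tau)I$. Hence there is $\varepsilon_0>0$ such that all matrices within $2\varepsilon_0$ of $\mathcal G$ are $\theta$-sectorial.

For any $\varepsilon>0$ there are $R_0>1$ and a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[R_0,\infty)$ and $t|\chi'(t)|\le\varepsilon$. For $G\in\{G_\tau,G_{-\tau_0}\}$ define $\beta_G(\xi)_0=0$ and
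$$\beta_G(\xi)_j=\chi\big(\|(\xi_0,\dots,\xi_{j-1})\|\big)\sum_{k<j}G_{jk}\xi_k,\qquad1\le j\le N.$$
The cutoff factors do not increase with $j$. So $I+\beta_G'(\xi)$ is a member of $\mathcal G$ plus terms containing $\chi'$, and those terms are $O(\varepsilon)$ uniformly in $\xi$. Fix $\varepsilon$ so that their total norm is at most $\varepsilon_0$.

Let $T=3R_0$ and
$$f(\xi)=\xi+\beta_{G_{-\tau_0}}(\xi)+\beta_{G_\tau}(\xi-T\mathbf 1)+\psi(\xi_0)e_1.$$
Here $\psi$ is a smooth, compactly supported function to be chosen below, with $|\psi'|\le\varepsilon_0$, $\psi'(0)=0$ and $\psi=0$ near $T$. The two terms $\beta_G$ have disjoint supports in $\xi_0$. Thus $f$ has the following properties:

- $f'(\xi)$ is $\theta$-sectorial for all $\xi$, and $f'(0)=G_{-\tau_0}$;
- $f_j(\xi)-\xi_j$ depends only on $\xi_0,\dots,\xi_{j-1}$;
- the first and second derivatives of $f$ are bounded.

*Step 2: a scalar iteration.* The function $\phi(t)=\langle f(t\mathbf 1),\mathbf 1\rangle/(N+1)$ is nondecreasing. It has $\phi'(0)=\Lambda_-$, and it equals $T+\Lambda_+(t-T)$ near $T$. Consider

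$$t_0=0,\qquad t_{n+1}=t_n-\frac{\phi(t_n)+\alpha't_n-(1+\alpha')T}{\Lambda_-+\alpha'}.\tag{19}$$

The only fixed point is $T$. Near $T$ the map is the reflection $t\mapsto2T-t$, because $\Lambda_++\alpha'=2(\Lambda_-+\alpha')$. So $(t_n)$ converges only if it reaches $T$ in finitely many steps. If this does not happen for $\psi=0$, take $\psi=0$.

Otherwise let $n$ be the first index with $t_n=T$. The points $t_0,\dots,t_n$ are distinct. Choose a smooth bump function that equals $1$ near $t_{n-1}$ and vanishes near the other points, and let $\psi$ be a sufficiently small nonzero multiple of it. Then $t_0,\dots,t_{n-1}$ are unchanged, while $t_n$ is close to $T$ and different from it. From that index on, the sequence is a cycle of period two.

In either case (19) does not converge. The map $f$ is now fixed.

*Step 3: separation of scales.* For $\ell\ge1$ put
$$d_k=\ell^{2^k-1},\qquad D=\operatorname{diag}(d_0,\dots,d_N),\qquad F(x)=Df(Dx).$$
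Since $F'(x)=Df'(Dx)D$, Assumption 1.2 holds.

Write $F=D^2g$ with $g(x)=D^{-1}f(Dx)$. The matrix $g'(x)$ is lower triangular with unit diagonal, and its entries are bounded uniformly in $x$ and $\ell$. So its inverse is uniformly bounded too. The second derivative
$$\partial_k\partial_lg_j(x)=\frac{d_kd_l}{d_j}(\partial_k\partial_lf_j)(Dx)$$
vanishes unless $k,l<j$, and in that case $d_kd_l/d_j\le1/\ell$. Hence Assumption 1.1 holds with
$$\Phi(x,u,v)=g'(u)^{-1}(g'(x)-g'(u))v,\qquad k_0=C/\ell.$$

Let $v=D^{-1}\mathbf 1$, $X_h=\operatorname{span}\{v\}$ and $\alpha=(N+1)\alpha'/\|v\|^2$. Then $\alpha'\le\alpha\le(N+1)\alpha'$. We have $\gamma_h\le\|F'(0)\|\le Cd_N^2$. Testing the form of $F'(0)$ on the vector $e_N-e_0/d_N$, which is orthogonal to $v$, gives $\gamma_h\ge d_N^2/C$. Thus $\kappa$ is of order $d_N^2$, and $\kappa^{s_N}$ is of order $\ell$.

*Step 4: the data.* If $\langle y^\delta,v\rangle=(N+1)(1+\alpha')T$, then (1) gives $z_n=t_nv$ with $(t_n)$ as in (19). Put $\sigma=(N+1)((1+\alpha')T-\phi(0))$. Since $f(\sigma e_N)=f(0)+\sigma e_N$, each of the following choices gives the required inner product:

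- $\hat x=\sigma e_N/d_N$ and $y^\delta=F(\hat x)$, so that $\delta=0$ and $\rho=|\sigma|/d_N$;
- $\hat x=0$ and $y^\delta=F(0)+\sigma e_0$, so that $\rho=0$ and $\delta=|\sigma|$.

In both cases $\eta$ and $\kappa^{s_N}k_0$ stay bounded as $\ell\to\infty$. ∎

## 5 Optimal Exponents

The upper and lower bounds now give the main theorem. We write $\gamma_E$ for Euler's constant.

**THEOREM 5.1** *Let $0\le\theta_0\le\theta<\pi/2$.*

*(a) If $N\ge2$ and $\theta_{N+1}<\theta<\theta_N$, then $s(0,\theta)=1/(2^{N+1}-2)$. The angles $\theta_N$ decrease to $0$.*

*(b) If $\sin\theta+2\sin\theta_0>1$, then $s(\theta_0,\theta)=1/2$. If $\sin\theta+2\sin\theta_0<1$, then $s(\theta_0,\theta)\le1/6$.*

*(c) We have $s(0,0)=0$, and $0<s(\theta_0,\theta)\le1/2$ whenever $\theta>0$. As $\theta\to0$, uniformly for $\theta_0\in[0,\theta]$,*
$$\log_2\frac1{s(\theta_0,\theta)}\sim\frac\pi4\,e^{-\gamma_E}\,2^{\pi/(2(\theta+\theta_0))}.$$

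*In (a), in the first case of (b), and for $\theta=0$, the infimum is attained. In these cases (3) is sharp up to the constant $c$, both for $\delta=0$ and for $\rho=0$.*

**Proof.** By Theorem 3.2, the exponent $s_N$ suffices under any of (A), (B), (C). In particular $s_1=1/2$ always suffices, since $M_1=1$.

If $M_{N+1}>2$ and $s<s_N$, the divergent examples of Theorem 4.3 have $\kappa^sk_0\eta\to0$. Hence $M_{N+1}>2$ implies $s(\theta_0,\theta)\ge s_N$.

In (a) we have $M_N=\Lambda_N(\theta)<2<M_{N+1}$, so the two bounds agree. Part (b) follows from $M_2=(1+\sin\theta)/(1-\sin\theta_0)$ and (A). The case $\theta=0$ follows from Theorem 3.2 and Example 4.2. These arguments also prove the assertions on attainment and sharpness.

For the remaining assertions we expand $\log\Lambda_N$. Its second derivative is $-2N^{-2}\sum_j\sin^{-2}(t_j(\tau)/2)$, which is bounded uniformly in $N$ for $|\tau|\le\pi/4$. Its derivative at $0$ is
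$$\frac2N\sum_{j=1}^{\lfloor N/2\rfloor}\cot\frac{(2j-1)\pi}{2N}=\frac4\pi\sum_{j=1}^{\lfloor N/2\rfloor}\frac1{2j-1}+\frac2\pi\int_0^{\pi/2}\Big(\cot t-\frac1t\Big)dt+o(1).$$
The integral equals $\log(2/\pi)$. With $c_*=\frac\pi4e^{-\gamma_E}$ and a sequence $\varepsilon_N\to0$, we obtain

$$\log\Lambda_N(\tau)=\frac{2\tau}\pi\Big(\log\frac N{c_*}+\varepsilon_N\Big)+O(\tau^2),\qquad|\tau|\le\frac\pi4,\tag{20}$$

uniformly in $N$. Since $\Lambda_N$ increases with $\tau$, it follows that $\Lambda_N(\theta)\to\infty$ for every $\theta>0$. Thus $\theta_N\to0$, and $s(\theta_0,\theta)>0$ for $\theta>0$.

Fix $\varepsilon\in(0,1)$ and let $N_\pm=\lfloor(1\pm\varepsilon)c_*2^{\pi/(2(\theta+\theta_0))}\rfloor$. By (20), as $\theta\to0$, both $\log M_{N_\pm}$ and $\log M_{N_\pm}'$ equal
$$\log2+\frac{2(\theta+\theta_0)}\pi\big(\log(1\pm\varepsilon)+o(1)\big).$$
So for small $\theta$ we have $M_{N_+}>2$. Also $N_-$ satisfies (C), because there $\beta^2=O(\theta^2)$. Therefore
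$$s_{N_+-1}\le s(\theta_0,\theta)\le s_{N_-}.$$
Since $\log_2(1/s_N)\sim N$ and $\varepsilon$ is arbitrary, (c) follows. ∎

## 6 Concluding Remarks

The convergence condition of [6] is optimal, up to a constant factor, in the class of all monotone operators. Its powers of $\kappa$ can be lowered as soon as the numerical ranges of the derivatives lie in a sector of half-angle less than $\pi/2$. For exact data and small $k_0\rho$, condition (2) permits $\alpha$ down to order $\gamma_h(k_0\rho)^{1/2}$. Theorem 3.2 permits order $\gamma_hk_0\rho$ for every $\theta<\pi/2$. It permits order $\gamma_h(k_0\rho)^{3/2}$ if the frozen derivative is also self-adjoint, and order $\gamma_h(k_0\rho)^2$ for gradients.

All our results concern convergence to the solution of the projected equation. Theorem 3.3 of [6], which we have not used, would identify this limit with the unprojected regularized solution for fixed $h$. That is possible only if the unprojected solution lies in $X_h$.

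Two cases remain open. At a critical angle $\theta_N$, $N\ge3$, we have shown only that $s_N\le s(0,\theta_N)\le s_{N-1}$. For $\theta_0>0$, the bounds of Theorems 3.2 and 4.3 do not meet for every pair of angles, because Lemma 2.4 uses the symmetry of the frozen derivative.
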